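\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{On the Global Convergence of Over-Parameterized Variational
Autoencoders: The Full Objective at Nearly Linear Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational autoencoders (VAEs) are trained on the sum of a reconstruction
loss and a Kullback--Leibler (KL) term. Wang and Huang proved linear
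convergence of gradient flow for a wide VAE after dropping the KL term and
averaging the output over the latent noise. They require latent width of order
$n^5d^3/(\lambda_0^4\delta^2)$, for $n$ samples in dimension $d$, least tangent
kernel eigenvalue $\lambda_0$ and failure probability $\delta$. We remove both
simplifications, keeping their network, initialization and prior. With the
exact KL term at any fixed positive weight, and with means, variances and output
weights all trained, the objective converges linearly to zero at width
$\tilde O(n\sqrt d/\lambda_0+d)$ for every data set. For whitened data, or
without a fixed encoder, width $\tilde O(n/\lambda_0+d)$ suffices, and width
$n$ is always necessary. For the sampled loss of the evidence lower bound, and
activations such as tanh, the flow comes within a factor $1+o(1)$ of the global
minimum at nearly the same width. At a larger polynomial width it converges
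linearly to the exact global minimum. This takes time proportional to the
width, and we prove that such a delay is unavoidable.
\end{abstract}

\noindent\textbf{Keywords:} Variational Auto-encoder, Stochastic Neural
Network, Global Convergence, Over-parameterization

\section{Introduction}

A variational autoencoder \cite{kingma} maps each input to a distribution over
latent codes and learns to reconstruct the input from a sampled code. Its
training objective is the negative evidence lower bound (ELBO). This objective
is non-convex, and for nonlinear models the general guarantees for gradient
methods concern stationary points \cite{surendran}.

Wang and Huang \cite{wh} obtained a global guarantee for high-dimensional
latent spaces through the neural tangent kernel (NTK). Their main theorem states
that if the latent width $m$ is at least of order
$n^5d^3/(\lambda_0^4\delta^2)$, then the squared error of the \emph{mean}
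output decays like $e^{-\lambda_0t/n}$ under gradient flow. Two parts of VAE
training lie outside this statement. The first is the KL term, which their
second theorem treats only after replacing it by a quadratic penalty and
freezing the variance and output weights. The second is sampling. The ELBO
contains the expected error of a sampled output, and so includes the output
variance. At initialization this variance is of order $d$ at every width.

We treat both parts, without requiring the tangent kernel to stay constant. The
KL term limits the motion of the latent layer in terms of the force that the
output layer exerts on it. A matrix-valued potential for the output layer
bounds that force in return, and the two bounds close at nearly linear width.
The contributions are as follows.
\begin{itemize}
\item We prove linear convergence to zero of the full objective formulated in
\cite{wh}, with all three weight matrices trained (Theorem~\ref{thm:mean}). The
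width is $\tilde O(n\sqrt d/\lambda_0+d)$ in general, and
$\tilde O(n/\lambda_0+d)$ in two common cases. The activation need only be
Lipschitz.
\item We prove convergence to the global minimum of the sampled objective, and
identify the minimum to first order with a kernel ridge regression
(Theorem~\ref{thm:elbo}).
\item We prove that width $n$ is necessary for the first result on every data
set, and that time of order $m$ is necessary for the second
(Proposition~\ref{prop:lower}).
\end{itemize}
These theorems need a positive KL weight. For weight zero, the case of
\cite[Theorem~1]{wh}, Remark~\ref{rem:zero} lowers the width to
$\tilde O(n^2d/(\lambda_0^2\delta))$ by a standard argument that we do not
claim as new.

\section{Related Work}

\paragraph{Convergence analysis of over-parameterized neural networks.}
The NTK \cite{jacot} gives linear convergence at polynomial width \cite{du}.
For squared loss and arbitrary data, the best worst-case widths we know at the
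usual scale of initialization are quadratic in $n$ \cite{os,munteanu}. Song et
al.\ \cite{song} reach $\tilde O(n^{3/2})$ parameters for well-spread data,
labels of bounded total norm and output weights assumed to stay bounded. Nguyen
\cite{nguyen} reaches width $n$ with specially scaled initializations. Tsipory
et al.\ \cite{tsipory} analyze regularized Langevin dynamics at width
$\tilde\Omega(n^2)$. Deterministic autoencoders are treated in \cite{nwh}.
Penalties centered at the initialization are studied in the NTK regime in
\cite{huang,clerico}, and Clerico and Guedj \cite{clerico} observe that the
output variance of a stochastic network stays constant at infinite width. None
of these works covers the objectives considered here.

Several of our tools are borrowed. Comparing the trajectory with a fixed
predictor of small norm follows Ji and Telgarsky \cite{jt}. It is known that a
squared parameterization turns gradient flow into an entropic mirror flow
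\cite{woodworth}. Lemma~\ref{lem:init} follows the random feature bound of
\cite{os}, and Lemma~\ref{lem:local} is a quantitative form of the uniqueness
argument in Birch's theorem \cite{birch}.

\paragraph{Theoretical study of VAEs.}
Lucas et al.\ \cite{lucas} describe the landscape of linear VAEs. Surendran et
al.\ \cite{surendran} prove rates of convergence to stationarity for deep ones.
McNamara et al.\ \cite{mcnamara} obtain global convergence in the NTK limit for
a forward KL objective in place of the ELBO. Ziyin et al.\ \cite{ziyin} show,
by averaging over many latent units, that the output variance at a global
minimizer vanishes as the width grows. They do not show that training finds
such a minimizer. The closest work is \cite{wh}. We know of no earlier proof
that gradient flow reaches the global minimum of the sampled objective of a
nonlinear VAE of finite width.

\section{Problem Setup and Preliminary}

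\subsection{Notation}
We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for
the Frobenius norm, $\preceq$ for the semidefinite order and $\odot$ for the
entrywise product. The letter $g$ denotes a standard normal variable. Positive
constants $c,C$ depend only on the quantities $\ell$, $|\phi(0)|$ and
$\sigma_0$ introduced below, and may change between lines. The constant $C_0$
is a sufficiently large constant of the same kind, chosen last. The symbol
$\tilde O$ hides logarithms of $n$, $1/\lambda_0$ and $1/\delta$.

\subsection{Variational Auto-encoder}
Given a latent law $q_i$ and a prior $\pi_i$ for each input $x_i$, and a
Gaussian decoder with mean $f$, the negative ELBO with KL weight $\beta$
\cite{kingma,higgins} is, up to a constant,
\begin{equation}\label{eq:elbo}
\frac1n\sum_{i=1}^n\Big[\tfrac12\E_{z\sim q_i}\|f(z)-x_i\|_2^2
+\beta\,\mathrm{KL}(q_i\|\pi_i)\Big].
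\end{equation}
As in \cite{wh}, the prior $\pi_i$ is the law $q_i$ at initialization.

\subsection{Stochastic Neural Network and Objective Function}
A fixed encoder maps $x_i\in\R^d$ to $e_i\in\R^d$. Let $X$, $E$ and $B$ be the
$n\times d$ matrices with rows $x_i$, $e_i$ and $e_i\odot e_i$. The trained
weights are $\theta=(W,S,A)$, three $m\times d$ matrices with rows
$w_r,s_r,a_r$. They are called $W^{(\mu)},W^{(\sigma)},W^{(d)}$ in \cite{wh}.
We use the reparameterized network of that paper,
\[
z_{ir}=\langle w_r+s_r\odot\zeta_r,e_i\rangle,\qquad
f_i=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\phi(z_{ir}),
\]
where the $\zeta_r\sim N(0,I_d)$ are independent and $\phi$ is the activation
composed with the fixed entrywise decoder map. Initially $W$ and $A$ have
independent $N(0,1)$ entries, and every entry of $S$ equals $\sigma_0>0$. An
index $0$ marks initial values.

Put $p_r=s_r\odot s_r$. Then $z_{ir}\sim N(\mu_{ir},\tau_{ir})$ with
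$\mu_{ir}=\langle w_r,e_i\rangle$ and
$\tau_{ir}=\langle p_r,e_i\odot e_i\rangle$. Let $M(\mu,\tau)$ and
$V(\mu,\tau)$ be the mean and variance of $\phi(\mu+\sqrt\tau g)$, and set
\[
\Phi_{ir}=M(\mu_{ir},\tau_{ir}),\qquad R=\frac{\Phi A}{\sqrt m}-X,\qquad
V_r=\frac1n\sum_iV(\mu_{ir},\tau_{ir}),\qquad
y_{ir}=\frac{\tau_{ir}}{\sigma_0^2}.
\]
For $\gamma\in\{0,1\}$ the objective is $L=\cR+\beta\cK$, where
\begin{gather}
\cR=\frac1{2n}\|R\|_F^2+\frac\gamma{2m}\sum_rV_r\|a_r\|_2^2,\label{eq:R}\\
\cK=\frac1n\sum_{i,r}k_{ir},\qquad
k_{ir}=\frac{(\mu_{ir}-\mu_{ir}^0)^2}{2\sigma_0^2}
+\frac{y_{ir}-1-\log y_{ir}}2.\label{eq:K}
\end{gather}
For $\gamma=0$ this is the full objective \cite[equation~(4)]{wh}. For
$\gamma=1$ it is exactly \eqref{eq:elbo}, because the $z_{ir}$ are independent
over $r$. We study the gradient flow $\dot\theta=-\nabla L(\theta)$, and write
$L(t)=L(\theta(t))$ and $L^*=\inf_\theta L$. Unless stated otherwise $\beta>0$,
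and we put $b=\min\{\beta,1\}$.

\section{Theoretical Results}

\subsection{Definition and Assumptions}

\begin{definition}[Tangent kernels]
Let $\Theta^\infty$ be the infinite-width NTK of the mean outputs $\E_\zeta f_i$
with respect to $(W,S,A)$ at initialization, and let $\lambda_0$ be its least
eigenvalue. With $\hat\phi=M(\cdot,\sigma_0^2)$ and $w\sim N(0,I_d)$, the
output layer contributes $\Theta^{(d)}\otimes I_d$, where
\[
\Theta^{(d)}_{ij}=\E\,\hat\phi(\langle w,e_i\rangle)\,
\hat\phi(\langle w,e_j\rangle).
\]
We write $\lambda$ for the least eigenvalue of $\Theta^{(d)}$.
\end{definition}

\begin{assumption}\label{ass}
The function $\phi$ is $\ell$-Lipschitz, $\|e_i\|_2=1$ and $\|x_i\|_2\le1$ for
all $i$, and $\lambda_0>0$.
\end{assumption}

This assumption is in force throughout. Lemma~\ref{lem:kernel} shows that the
latent noise makes the two eigenvalues comparable:
$\lambda\ge c\lambda_0/\log^2(2+n/\lambda_0)$.

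\begin{definition}[Data parameters]
With $\Xi=X^\top(\Theta^{(d)})^{-1}X$, let
\[
\Gamma=d+\sqrt d\,\|\Xi\|_F,\qquad \omega=1+\frac{d\,\|\Xi\|_2}{b^2m}.
\]
Let $\kappa$ be the smallest of $1$ and the nonzero eigenvalues of $E^\top E$
and $B^\top B$.
\end{definition}

The number $\kappa$ is always positive, and measures the curvature of the KL
term. It does not enter the basic width condition, which for $\delta\in(0,1)$ is
\begin{equation}\label{eq:width}
m\ge C_0\Big(\frac n\lambda\log\big(2+\frac n\lambda\big)\log\frac{2n}\delta
+\frac\Gamma{b^2}\Big).
\end{equation}
Under \eqref{eq:width} we have $\omega\le1+\sqrt d$. For fixed $\beta$, the
condition reads as follows.
\begin{enumerate}
\item For all data, $\|\Xi\|_F\le\tr\Xi\le n/\lambda$. Width
$\tilde O(n\sqrt d/\lambda_0+d)$ suffices.
\item For whitened data, meaning $\|X\|_2^2=O(n/d)$, we have
$d\|\Xi\|_2=O(n/\lambda)$. Width $\tilde O(n/\lambda_0+d)$ suffices.
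\item Suppose there is no fixed encoder, so $X=E$, and
$c_1=\E[g\hat\phi(g)]\ne0$. The linear Hermite term gives
$\Theta^{(d)}\succeq c_1^2EE^\top$, so $\|\Xi\|_2\le c_1^{-2}$. Width
$\tilde O(n/\lambda_0+d)$ suffices for arbitrary data.
\end{enumerate}
In the last two cases $\omega=O(1)$ at the stated width.

\subsection{Optimization analysis}

\begin{theorem}\label{thm:mean}
Let $\gamma=0$ and assume \eqref{eq:width}. With probability at least
$1-\delta$ over the initialization, for all $t>0$,
\[
L(t)\le L(0)\min\Big\{\frac{Cnd}{b^2\lambda t},\ e^{-\rho(t-t_0)}\Big\},
\qquad
\rho=\frac{cb}n\min\Big\{\kappa,\frac\lambda\omega\Big\},\quad
t_0=\frac{Cn^2d\,L(0)}{b^3\lambda\kappa}.
\]
\end{theorem}

Here $\E L(0)\le Cd$. Since $\|R\|_F^2/(2n)\le L$, the reconstruction error
studied in \cite[Theorem~1]{wh} also converges linearly to zero.

\subsection{Regularization effect of the latent noise}

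For $\gamma=1$ the second term of \eqref{eq:R} is a ridge penalty on $A$.
Minimizing over $A$ with $(W,S)$ at their initial values gives
\[
L^\circ=\frac1{2m}\tr\Big[X^\top\Big(\hat\Theta+\frac nmI\Big)^{-1}X\Big],
\qquad \hat\Theta=\frac1m\Phi_0\diag(V_r^0)^{-1}\Phi_0^\top .
\]
This is the value of a kernel ridge regression, and it does not depend on
$\beta$. To measure how far a latent unit is from saturation, put
\[
v(\Lambda)=\min\big\{1,\ \min\{V(\mu,\tau):|\mu|\le\Lambda+\sigma_0,\
\sigma_0^2/4\le\tau\le4\sigma_0^2\}\big\},\qquad
v=v\big(\sqrt{2\log(6nm/\delta)}\big).
\]

\begin{theorem}\label{thm:elbo}
Let $\gamma=1$, let $\phi$ be non-constant, and assume \eqref{eq:width}. With
probability at least $1-\delta$ the following hold.
\begin{enumerate}
\item[(a)] For all $t>0$,
$\displaystyle L(t)\le\frac Cb\Big(\frac{md}t+\frac\Gamma m\Big)$.
\item[(b)] If $m\ge C_0\Gamma/(b^2v)$, then with $\eta=C\Gamma/(b^2vm)$,
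\[
(1-\eta)L^\circ\le L^*\le\lim_{t\to\infty}L(t)\le(1+\eta)L^\circ .
\]
\item[(c)] If $m\ge C_0n\Gamma/(b^2v^2\kappa)$, then for all
$t\ge t_1=Cmnd/(b^2v^2\kappa)$,
\[
L(t)-L^*\le e^{-v(t-t_1)/m}\big(L(t_1)-L^*\big).
\]
\end{enumerate}
\end{theorem}

Gaussian integration by parts gives
$V(\mu,\tau)\ge\tau\,(\E\phi'(\mu+\sqrt\tau g))^2$. Hence $v$ is bounded below
by a constant for leaky ReLU, and $v\ge(nm/\delta)^{-o(1)}$ for tanh, sigmoid
and softplus. For ReLU, $v$ is a negative power of $m$ up to smaller factors,
and the hypotheses of (b) and (c) may fail. Part (a) and
Theorem~\ref{thm:mean} do not involve $v$.

\begin{proposition}\label{prop:lower}
\emph{(a)} Let $\gamma=0$, $X\ne0$ and $m<n$. Then $L^*>0$ almost surely.

\emph{(b)} Let $\gamma=1$ and $m\ge C_0d/b$. With probability at least $3/4$,
$L(t)\ge c\,v(4)\,d$ for all $t\le cm$.
\end{proposition}

Thus the dependence of the width on $n$ in Theorem~\ref{thm:mean} is optimal up
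to logarithms, with $\lambda_0$ kept as a parameter. Since $L^*=O(\Gamma/m)$
for fixed $\beta$, part (b) shows that the sampled objective has no
width-independent rate, in contrast with the mean-output loss of \cite{wh}.

\section{Proofs}

We first study the initialization. We then prove a descent estimate that holds
far from the minimum, and finish with gradient inequalities near it. Write
$h=\ell^2\sigma_0^2$.

The function $L$ is smooth where all $\tau_{ir}>0$. Along the flow,
$\cK\le L(0)/\beta$ keeps the $\tau_{ir}$ away from zero, and
\begin{equation}\label{eq:move}
\|\theta(t)-\theta(0)\|_F^2\le t\int_0^t\|\nabla L\|_F^2\le tL(0).
\end{equation}
So the flow exists for all time. As $\dot s_r=-2s_r\odot\nabla_{p_r}L$, the
entries of $S$ stay positive. The vectors $\xi_r=\log(p_r/\sigma_0^2)$, defined
entrywise, satisfy
\begin{equation}\label{eq:mirror}
\dot\xi_r=-4\nabla_{p_r}L=-4B^\top(\partial L/\partial\tau_{ir})_{i\le n},
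\qquad\xi_r(0)=0 .
\end{equation}

\begin{lemma}[Comparison of kernels]\label{lem:kernel}
We have $c\lambda_0/\log^2(2+n/\lambda_0)\le\lambda\le\lambda_0\le C$.
\end{lemma}

\begin{proof}
For a unit vector $u\in\R^n$ let
$F(w)=\sum_iu_i\hat\phi(\langle w,e_i\rangle)$. Differentiating the mean
outputs and using $\partial_\tau M=\frac12\partial_\mu^2M$ gives
$\Theta^\infty=\Theta'\otimes I_d$, where
\[
u^\top\Theta'u=\E\Big[F^2+\|\nabla F\|_2^2
+\sigma_0^2\sum_j(\partial_j^2F)^2\Big],\qquad u^\top\Theta^{(d)}u=\E F^2 .
\]
This gives $\lambda\le\lambda_0$, and a coordinate vector $u$ gives
$\lambda_0\le C$.

Let $\varrho=(1+\sigma_0^2)^{-1/2}$ and
$\tilde F(w)=\sum_iu_i\phi(\langle w,e_i\rangle/\varrho)$. Then
$\E\tilde F^2\le Cn$ and
$F(w)=\E_\zeta\tilde F(\varrho w+\sqrt{1-\varrho^2}\,\zeta)$. So the squared
norm $F_j$ of the degree-$j$ Hermite component of $F$ is at most
$Cn\varrho^{2j}$. Since $\E\|\nabla F\|_2^2=\sum jF_j$ and
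$\E\|\nabla^2F\|_F^2=\sum j(j-1)F_j$, for every $D\ge1$,
\[
\lambda_0\le C\sum_j(1+j^2)F_j\le CD^2\,\E F^2
+Cn\sum_{j>D}(1+j^2)\varrho^{2j}.
\]
Some $D\le C\log(2+n/\lambda_0)$ makes the last term at most $\lambda_0/2$.
\end{proof}

\begin{lemma}[Initialization]\label{lem:init}
Under \eqref{eq:width}, with probability at least $1-\delta$,
\[
\tfrac1m\Phi_0\Phi_0^\top\succeq\tfrac12\Theta^{(d)},\qquad
\|A_0\|_2\le3\sqrt m,\qquad
\max_{i,r}|\mu_{ir}^0|\le\sqrt{2\log(6nm/\delta)} .
\]
\end{lemma}

\begin{proof}
The columns of $\Phi_0$ are independent copies of
$\psi=(\hat\phi(\langle w,e_i\rangle))_{i\le n}$. Since
$|\hat\phi(z)|\le C(1+|z|)$, Jensen's inequality gives
$\E\exp(c\|\psi\|_2^2/n)\le2$. Hence
$\E[\|\psi\|_2^2\mathbf 1\{\|\psi\|_2^2>Z\}]\le\lambda/4$ for
$Z=Cn\log(2+n/\lambda)$. The matrix
\[
Y=(\Theta^{(d)})^{-1/2}\psi\psi^\top(\Theta^{(d)})^{-1/2}\,
\mathbf 1\{\|\psi\|_2^2\le Z\}
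\]
therefore has $\|Y\|_2\le Z/\lambda$ and $\E Y\succeq\frac34I$.

The matrix Chernoff bound \cite{tropp} states that for independent positive
semidefinite $n\times n$ matrices $Y_r$ of norm at most $K$, with
$\nu=\lambda_{\min}(\sum\E Y_r)$, the event
$\lambda_{\min}(\sum Y_r)\le(1-\epsilon)\nu$ has probability at most
$ne^{-\epsilon^2\nu/(2K)}$. With $\epsilon=1/3$, the first claim fails with
probability at most $ne^{-m\lambda/(24Z)}\le\delta/3$.

Next, $\|A_0\|_2\le\sqrt m+\sqrt d+s$ with probability at least $1-e^{-s^2/2}$
\cite{ds}. Take $s=\sqrt m$ and use $m\ge d$. The last claim is a union bound.
\end{proof}

We work on this event until the proof of Proposition~\ref{prop:lower}. To treat
both objectives at once, let $\varphi_i\in\R^m$ have entries $\phi(z_{ir})$ if
$\gamma=1$, and $\Phi_{ir}$ if $\gamma=0$. From here on $\E$ averages over the
latent noise. Define
\[
\varepsilon_i=\frac{A^\top\varphi_i}{\sqrt m}-x_i,\qquad
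N=\frac1n\sum_i\E\,\varepsilon_i\varepsilon_i^\top,\qquad
\cF=\frac1m\tr(A^\top A\,N),
\]
so that $\tr N=2\cR$. We also regard $L$ as a function of $(A,\mu,\tau)$, and
write $q=(\mu,\tau)$. The next lemma bounds the motion of the latent layer by
$\cF$.

\begin{lemma}[The latent layer]\label{lem:latent}
\emph{(a)} For all $(A,q)$,
\begin{gather*}
(\mu_{ir}-\mu_{ir}^0)^2+(\sqrt{\tau_{ir}}-\sigma_0)^2\le2\sigma_0^2k_{ir},
\qquad\|\Phi-\Phi_0\|_F^2\le2hn\cK,\\
V_r\le2h(1+2\cK),\qquad
\big|\sqrt{\cR(A,q)}-\sqrt{\cR(A,q_0)}\big|\le\|A\|_2\sqrt{h\cK/m}.
\end{gather*}
\emph{(b)} Let $\partial$ be the derivative in the direction $q-q_0$, and let
$\cJ=\partial\cK$. Then $\cJ\ge\cK$ and $|\partial\cR|\le\sqrt{h\cF\cJ}$.

\noindent\emph{(c)} Along the flow, $\beta^2\int_0^t\cK\le h\int_0^t\cF$.
\end{lemma}

\begin{proof}
(a) The first bound follows from $\log y\le2(\sqrt y-1)$. Realize
$z_{ir}=\mu_{ir}+\sqrt{\tau_{ir}}g_r$ and $z_{ir}^0=\mu_{ir}^0+\sigma_0g_r$ with
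the same independent normals $g_r$. Then
$\E(\phi(z_{ir})-\phi(z_{ir}^0))^2\le2hk_{ir}$. This gives the second bound by
Jensen's inequality and the fourth by the triangle inequality in $L^2$. The
third follows from $V(\mu,\tau)\le\ell^2\tau$ and
$\tau_{ir}\le2\sigma_0^2(1+2k_{ir})$.

(b) The function $\cK$ is convex in $q$ and vanishes at $q_0$, so $\cJ\ge\cK$.
Direct computation gives
\begin{equation}\label{eq:J}
\cJ=\frac1n\sum_{i,r}\Big[\frac{(\mu_{ir}-\mu_{ir}^0)^2}{\sigma_0^2}
+\frac{(y_{ir}-1)^2}{2y_{ir}}\Big],\qquad
\E(\partial z_{ir})^2=(\mu_{ir}-\mu_{ir}^0)^2
+\frac{\sigma_0^2(y_{ir}-1)^2}{4y_{ir}}.
\end{equation}
Since $\phi$ is Lipschitz and $z_{ir}$ has a density, we may differentiate
under the expectation, and $\frac1n\sum_i\E\|\partial\varphi_i\|_2^2\le h\cJ$.
Now apply Cauchy--Schwarz to
$\partial\cR=\frac1{n\sqrt m}\sum_i\E\langle A\varepsilon_i,
\partial\varphi_i\rangle$.

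(c) The potential
\[
\mathcal D=\frac12\|W-W_0\|_F^2
+\frac{\sigma_0^2}4\sum_{r,j}(e^{\xi_{rj}}-1-\xi_{rj})
\]
is nonnegative and starts at zero. By \eqref{eq:mirror} and (b),
\[
\dot{\mathcal D}=-\partial L\le-\beta\cJ+\sqrt{h\cF\cJ}
\le-\frac\beta2\cK+\frac h{2\beta}\cF .
\]
Integrate from $0$ to $t$.
\end{proof}

It remains to bound $\cF$ in terms of $\cK$. The usual potential, a squared
Frobenius distance for $A$, controls only $\tr N$. We use a quartic one, whose
dissipation dominates $\cF$ itself.

\begin{lemma}[Global descent]\label{lem:global}
For all $t>0$,
\[
L(t)\le\frac Cb\Big(\frac{md}t+\gamma\frac\Gamma m\Big).
\]
If $\gamma=0$, then also $\cF\le C\omega\cR$ at all times. If $\gamma=1$, then
$L^\circ\le h\Gamma/m$.
\end{lemma}

\begin{proof}
Let $\bar A=\sqrt m\,\Phi_0^\top(\Phi_0\Phi_0^\top)^{-1}X$, so that
$\Phi_0\bar A/\sqrt m=X$. By Lemma~\ref{lem:init},
$G:=\bar A^\top\bar A\preceq2\Xi$. Hence $\|G\|_F\le2\Gamma/\sqrt d$ and
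$\tr G\le2\Gamma$. Since $V_r^0\le h$, for $\gamma=1$ this gives
$L^\circ\le\cR(\bar A,q_0)\le h\Gamma/m$.

\emph{Step 1: a matrix inequality.} Define $\bar\varepsilon_i$ and $\bar N$
like $\varepsilon_i$ and $N$, with $\bar A$ in place of $A$ and the current $q$.
By Lemma~\ref{lem:latent}(a),
\[
\bar N=\frac1m\bar A^\top\Big[\frac1n(\Phi-\Phi_0)^\top(\Phi-\Phi_0)
+\gamma\diag(V_r)\Big]\bar A\preceq\frac{6h}m(\cK+\gamma)\,G .
\]
Let $H=(A-\bar A)^\top(A-\bar A)+G$, and note that $A^\top A\preceq2H$. From
$\dot A=-\frac1{n\sqrt m}\sum_i\E\,\varphi_i\varepsilon_i^\top$ we get
\[
\dot H=-2N+\frac1n\sum_i\E(\bar\varepsilon_i\varepsilon_i^\top
+\varepsilon_i\bar\varepsilon_i^\top)\preceq-N+\bar N .
\]
Put $u(t)=\frac{6h}m\int_0^t(\cK+\gamma)$ and $\bar H=H_0+uG$. Then
$\dot H\preceq-N+\dot uG$. In particular $H\preceq\bar H$ and
$2\int_0^t\cR\le\tr\bar H(t)$. Pairing the same inequality with $H\succeq0$
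gives
\[
\frac d{dt}\frac12\|H\|_F^2\le-\tr(HN)+\dot u\tr(\bar HG)
=-\tr(HN)+\frac d{dt}\frac12\|\bar H\|_F^2 .
\]
As $H(0)=\bar H(0)$, it follows that $m\int_0^t\cF\le\|\bar H(t)\|_F^2$.
Lemma~\ref{lem:latent}(c) now yields
\begin{equation}\label{eq:loop}
\int_0^t\cK\le\frac h{\beta^2m}\|H_0+u(t)G\|_F^2 .
\end{equation}

\emph{Step 2: closing the loop.} Since $H_0\preceq2A_0^\top A_0+3G$ and
$m\ge\Gamma$, we have $\|H_0\|_2\le24m$. So $\|H_0\|_F\le Q:=24m\sqrt d$. Let
$T=\infty$ if $\gamma=0$, and $T=m^2d/(2h\Gamma)$ if $\gamma=1$. Suppose
$t\le T$ is finite and $u(t)\|G\|_F\le Q$. Then \eqref{eq:loop} and
\eqref{eq:width} give
\[
u(t)\|G\|_F\le\frac{6h}m\Big(\frac{4hQ^2}{\beta^2m}+\gamma t\Big)
\frac{2\Gamma}{\sqrt d}
\le\frac{1152h^2\Gamma}{\beta^2m}\,Q+\frac Q4\le\frac Q2 .
\]
Since $u$ is continuous and $u(0)=0$, we conclude that $\|\bar H\|_F\le2Q$ up
to time $T$. Thus for $t\le T$,
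\[
\int_0^t\cK\le\frac{Cmd}{\beta^2},\qquad\int_0^t\cR\le\sqrt d\,Q=24md .
\]
As $L$ is non-increasing, $tL(t)\le Cmd/b$ for $t\le T$. For $t>T$ use
$L(t)\le L(T)$.

Finally, if $\gamma=0$ then $u\le Cd/\beta^2$ at all times. So
$\|A\|_2^2\le2\|\bar H\|_2\le C\omega m$, and $\cF\le C\omega\cR$.
\end{proof}

Lemma~\ref{lem:global} brings the flow into a region where $\cK$ is small. One
difficulty remains there. The KL term sees only the variances $\tau_{ir}$, so a
single entry of $S$ could be close to zero, where its gradient vanishes. The
invariant in \eqref{eq:mirror} excludes this.

\begin{lemma}[Small KL term]\label{lem:local}
Suppose $n\cK\le\kappa/200$. Then
\begin{equation}\label{eq:box}
|\mu_{ir}-\mu_{ir}^0|\le\sigma_0/10,\qquad0.9\le\sqrt{y_{ir}}\le1.1
\qquad\text{for all }i,r.
\end{equation}
If the point also lies on the trajectory, then for every direction
$\Delta q=(\Delta\mu,\Delta\tau)$ in which the columns of $\Delta\mu$ lie in the
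range of $E$ and those of $\Delta\tau$ in the range of $B$,
\begin{equation}\label{eq:dual}
|\langle\nabla_qL,\Delta q\rangle|
\le C\kappa^{-1/2}\|\Delta q\|_F\,\|\nabla_{W,S}L\|_F .
\end{equation}
\end{lemma}

\begin{proof}
Each $k_{ir}\le1/200$, so \eqref{eq:box} follows from
Lemma~\ref{lem:latent}(a). Fix $r$, and write $\xi=\xi_r$ and $y=(y_{ir})_i$.
The same lemma gives $\|y-\mathbf 1\|_2^2\le2.1^2\cdot2n\cK\le0.21^2\kappa$.

By \eqref{eq:mirror}, $\xi=B^\top\chi$ for some $\chi$ with
$\|\chi\|_2\le\|\xi\|_2/\sqrt\kappa$. The rows of $B$ sum to one, so
$B(e^\xi-\mathbf 1)=y-\mathbf 1$. Using $s(e^s-1)\ge s^2/(1+|s|)$ for real $s$,
\[
\frac{\|\xi\|_2^2}{1+\|\xi\|_2}\le\langle\xi,e^\xi-\mathbf 1\rangle
=\langle\chi,y-\mathbf 1\rangle\le0.21\,\|\xi\|_2 .
\]
Thus $\|\xi\|_2<0.3$, and every entry of $S$ is at least $\sigma_0/2$. To first
order, $\Delta q$ is produced by $\Delta w_r=E^+\Delta\mu_{\cdot r}$ and
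$\Delta s_r=(B^+\Delta\tau_{\cdot r})/(2s_r)$, with pseudoinverses and entrywise
division. This perturbation has norm at most $C\kappa^{-1/2}\|\Delta q\|_F$,
which proves \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
If $\|\Phi-\Phi_0\|_F^2\le m\lambda/8$, then Lemma~\ref{lem:init} gives
$\Phi\Phi^\top\succeq(m\lambda/8)I$, and therefore
\begin{equation}\label{eq:plA}
\|\nabla_AL\|_F^2=\frac{\|\Phi^\top R\|_F^2}{n^2m}\ge\frac\lambda{4n}\cR .
\end{equation}

We first show that $tL(t)\le CndL(0)/(b^2\lambda)$. If
$m<16hnL(0)/(\beta\lambda)$, this follows from Lemma~\ref{lem:global}.
Otherwise $2hn\cK\le2hnL(0)/\beta\le m\lambda/8$, so \eqref{eq:plA} holds at all
times and $\int_0^\infty\cR\le4nL(0)/\lambda$. Lemmas~\ref{lem:latent}(c)
and~\ref{lem:global} then give
\[
tL(t)\le\int_0^tL\le\frac{C\omega}b\int_0^t\cR\le\frac{C\omega nL(0)}{b\lambda},
\]
and the claim follows from $\omega\le2d$.

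For $t\ge t_0$ we now have $L(t)\le b\kappa/(200n)$, so Lemma~\ref{lem:local}
applies. Inequality \eqref{eq:plA} applies too, because
$2hn\cK\le h/100\le m\lambda/8$. By \eqref{eq:J} and \eqref{eq:box},
$\|q-q_0\|_F^2\le Cn\cJ$. Taking $\Delta q=q-q_0$ in \eqref{eq:dual} and using
Lemma~\ref{lem:latent}(b), we get
\[
\beta\cJ-\sqrt{h\cF\cJ}\le\partial L\le C\sqrt{n\cJ/\kappa}\,\|\nabla L\|_F .
\]
Hence $\beta^2\cJ\le C\omega\cR+C(n/\kappa)\|\nabla L\|_F^2$. Together with
\eqref{eq:plA},
\[
L\le\cR+\beta\cJ\le\frac{Cn}b\Big(\frac\omega\lambda+\frac1\kappa\Big)
\|\nabla L\|_F^2 .
\]
So $\dot L\le-\rho L$ for $t\ge t_0$. For $t<t_0$ the exponential bound holds
because $L(t)\le L(0)$.
\end{proof}

For the sampled objective the minimum is positive, so we must also compare the
trajectory with points far from it.

\begin{proof}[Proof of Theorem~\ref{thm:elbo}]
Part (a) is Lemma~\ref{lem:global}.

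\emph{Part (b).} Suppose $\cK\le1/16$. For each $r$, at least half of the
indices $i$ have $k_{ir}\le1/8$. For these, $\mu_{ir}$ and $\sqrt{\tau_{ir}}$
are within $\sigma_0/2$ of their initial values. Hence $V_r\ge v/2$, and
\begin{equation}\label{eq:self}
\|A\|_F^2/m\le4\cR/v,\qquad\cF\le8\cR^2/v .
\end{equation}

For the lower bound, take any point with $L\le L^\circ$. Since
$L^\circ\le h\Gamma/m\le\beta/16$, \eqref{eq:self} holds there.
Lemma~\ref{lem:latent}(a) gives
$\sqrt{L^\circ}\le\sqrt\cR\,(1+2\sqrt{h\cK/v})$. Using $(1+x)^{-2}\ge1-2x$,
\[
L\ge L^\circ-4L^\circ\sqrt{h\cK/v}+\beta\cK
\ge L^\circ-\frac{4h(L^\circ)^2}{\beta v}\ge(1-\eta)L^\circ .
\]

For the upper bound, let $L_\infty=\lim L(t)$ and
$\epsilon=hL_\infty/(\beta v)$. Part (a) gives $\epsilon\le C\Gamma/(b^2vm)$,
and it gives $\cK\le1/16$ for large $t$. Write
$[Z]=\limsup_{t\to\infty}\frac1t\int_0^tZ$. By Lemma~\ref{lem:latent}(c) and
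\eqref{eq:self},
\[
[\cK]\le\frac{8hL_\infty^2}{\beta^2v}.
\]
Let $A^\circ$ minimize $\cR(\cdot,q_0)$. Since $V_r^0\ge v$, we have
$\|A^\circ\|_F^2/m\le2L^\circ/v$. Convexity of $\cR$ in $A$ and
Lemma~\ref{lem:latent}(a) give
\[
\frac d{dt}\frac12\|A-A^\circ\|_F^2\le\cR(A^\circ,q)-\cR(A,q)
\le L^\circ\big(1+\sqrt{2h\cK/v}\big)^2-\cR .
\]
Averaging in time, and using concavity of $x\mapsto(1+\sqrt x)^2$, we get
$[\cR]\le(1+4\epsilon)^2L^\circ$. Therefore
\[
L_\infty\le[\cR]+\beta[\cK]\le(1+4\epsilon)^2L^\circ+8\epsilon L_\infty .
\]
For $C_0$ large we have $\epsilon\le1/16$, and so $L_\infty\le(1+\eta)L^\circ$.

\emph{Part (c).} Now let $\epsilon=c_*bv^2\kappa/n$, where $c_*\le1/200$ is a
small constant fixed below. By (a), $L(t)\le\epsilon$ for $t\ge t_1$. Fix such
a $t$, and let $\tilde\theta$ be \emph{any} weights with
$L(\tilde\theta)\le L(t)$. Join $\theta(t)$ to $\tilde\theta$ by a segment in
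the coordinates $(A,q)$, with increment $(\Delta A,\Delta q)$, and put
\[
P=\|\Delta A\|_F^2/m,\qquad U=\|\Delta q\|_F^2/n,\qquad\alpha^2=2\epsilon/v .
\]
We show that $L$ is strongly convex along this segment.

By convexity, $\cK\le\epsilon/\beta$ on the segment. So \eqref{eq:box} holds
there, and $V_r\ge v$. Hence $\|A\|_F^2/m\le\alpha^2$ at both ends, and
therefore throughout. The residual $R$ differs from the affine function
$\Phi_0A/\sqrt m-X$ by at most
$\alpha\sqrt{2hn\epsilon/\beta}\le C\sqrt{n\epsilon}$ in Frobenius norm. Since
$\|R\|_F^2\le2n\epsilon$ at both ends, $\|R\|_F\le C\sqrt{n\epsilon}$
throughout.

The first and second derivatives of $M$ and $V$ are bounded by $C$ on
$\R\times[\sigma_0^2/2,2\sigma_0^2]$. To see this at a point $(\mu_*,\tau_*)$,
replace $\phi$ by $\phi-\phi(\mu_*)$, which changes none of these derivatives.
Then differentiate the Gaussian density and use
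$|\phi(z)-\phi(\mu_*)|\le\ell|z-\mu_*|$. With primes denoting derivatives along
the segment, it follows that
\[
\|\Phi'\|_F\le C\sqrt{nU},\quad\|\Phi''\|_F\le CnU,\quad
|V_r'|\le C\sqrt U,\quad|V_r''|\le CU,\quad\cK''\ge cU .
\]
As $R''=(2\Phi'\Delta A+\Phi''A)/\sqrt m$, the two terms of \eqref{eq:R} satisfy
\begin{align*}
\Big(\frac1{2n}\|R\|_F^2\Big)''&\ge\frac1n\langle R,R''\rangle
\ge-C\sqrt{\epsilon PU}-C\alpha\sqrt{n\epsilon}\,U,\\
\Big(\frac1{2m}\sum_rV_r\|a_r\|_2^2\Big)''
&\ge vP-C\alpha\sqrt{PU}-C\alpha^2U .
\end{align*}
Our choice of $\epsilon$ gives $\epsilon\le\alpha^2\le2c_*\beta v$ and
$\alpha\sqrt{n\epsilon}\le2c_*\beta$. For $c_*$ small, the negative terms are
absorbed and $L''\ge\frac12(vP+c\beta U)$.

The increment $\Delta q$ is admissible in \eqref{eq:dual}, because both ends
come from weights. Taylor's formula therefore gives
\begin{align*}
L(t)-L(\tilde\theta)&\le\sqrt{mP}\,\|\nabla_AL\|_F
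+C\sqrt{nU/\kappa}\,\|\nabla_{W,S}L\|_F-\tfrac14(vP+c\beta U)\\
&\le\frac mv\|\nabla_AL\|_F^2+\frac{Cn}{\beta\kappa}\|\nabla_{W,S}L\|_F^2
\le\frac mv\|\nabla L\|_F^2 ,
\end{align*}
where the last step uses the width hypothesis. Taking the supremum over
$\tilde\theta$, we obtain $\frac d{dt}(L-L^*)\le-\frac vm(L-L^*)$ for
$t\ge t_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(a) The function $\hat\phi$ is real analytic and $\lambda>0$. So for each
$u\ne0$, the function $w\mapsto\sum_iu_i\hat\phi(\langle w,e_i\rangle)$ is
analytic and not identically zero. Thus a column of $\Phi_0$ almost surely
avoids any fixed proper subspace of $\R^n$. Let $x$ be a nonzero column of $X$.
By induction on the columns, the $n\times(m+1)$ matrix $[x,\Phi_0]$ almost
surely has independent columns. Let $\varsigma>0$ be its least singular value.
If $\|\Phi-\Phi_0\|_F\le\varsigma/2$, then $\|R\|_F\ge\varsigma/2$ for every
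$A$. Otherwise $\cK\ge\varsigma^2/(8hn)$. In both cases $L$ is bounded away
from zero.

(b) Call a unit $r$ typical if $\|a_r(0)\|_2^2\ge d/4$ and
$\frac1n\sum_i(\mu_{ir}^0)^2\le4$. By the Paley--Zygmund and Markov
inequalities, this has probability at least $\frac3{16}\cdot\frac34>\frac18$.
By the Chebyshev and Markov inequalities, with probability at least $3/4$ there
are at least $m/8$ typical units and $L(0)\le Cd$.

On this event, \eqref{eq:move} shows that at most $Ct$ units have
$\|a_r(t)-a_r(0)\|_2^2>d/16$. Since $\cK\le L(0)/\beta$, at most $Cd/\beta$
units have $\frac1n\sum_ik_{ir}>1/16$. For $t\le cm$, at least $m/16$ typical
units are in neither group. Each of them has $\|a_r(t)\|_2^2\ge d/16$. It also
has $|\mu_{ir}^0|\le4$ and $k_{ir}\le1/8$ for at least a quarter of the indices
$i$, so $V_r\ge v(4)/4$. The claim follows from the second term of
\eqref{eq:R}.
\end{proof}

\begin{remark}[Zero KL weight]\label{rem:zero}
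Let $\beta=\gamma=0$, and let $\phi'$ be Lipschitz as in \cite{wh}. The
path-length argument of \cite{os,nguyen} applies. While
$\|\Phi-\Phi_0\|_F^2\le m\lambda/8$, inequality \eqref{eq:plA} gives
$-\frac d{dt}2\sqrt L\ge\sqrt{\lambda/(4n)}\,\|\dot\theta\|_F$. Hence
\[
\|\Phi-\Phi_0\|_F^2\le\ell^2n\|\theta-\theta_0\|_F^2
\le16\ell^2n^2L(0)/\lambda .
\]
If the first claim of Lemma~\ref{lem:init} holds and
$m>128\ell^2n^2L(0)/\lambda^2$, the flow never leaves this region, and
$L(t)\le e^{-\lambda t/(4n)}L(0)$. By Markov's inequality for $L(0)$ and
Lemma~\ref{lem:kernel}, width $\tilde O(n^2d/(\lambda_0^2\delta))$ suffices.
The rate is that of \cite[Theorem~1]{wh} up to a squared logarithm.
\end{remark}

\section{Conclusion}
Gradient flow minimizes the full objective of the over-parameterized VAE of
Wang and Huang at a width nearly linear in the sample size, for arbitrary data.
With the sampled loss of the ELBO it also reaches the global minimum, at a
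larger polynomial width and in a time that must grow linearly with the width.

The results concern continuous time and the prior of \cite{wh}. The proofs use
the fact that the features under this prior can interpolate the data, so they
do not cover the standard normal prior. We also leave open whether the factor
$\sqrt d$ for general data can be removed, and whether
Theorem~\ref{thm:elbo}(c) holds at nearly linear width.

\end{document}
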